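# Sharp Limits on the Moderating Effect of Instant Runoff Voting in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instant runoff voting (IRV) is known to exclude extreme candidates when voters are uniform on $[0,1]$ and prefer nearer candidates: if anyone runs in $[1/6,5/6]$, the winner comes from that interval. The interval is optimal against specially placed candidates, but this leaves open whether a large random field is moderated more strongly. We prove that it is not. With uniform voters and $k$ independent uniform candidates, every open subinterval of $[1/6,5/6]$ contains the winner with probability bounded away from zero, uniformly in $k$. Moreover, every subsequential limit of the winner's distribution has a bounded density, and the probability of electing the Condorcet winner tends to zero. The proofs rest on a locality estimate for the IRV count that holds at every scale. For fixed candidates, we also determine the exclusion zones of IRV, up to their endpoints, for every continuous and strictly increasing voter distribution function on $[0,1]$, symmetric or not.

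## 1 Introduction

In an instant runoff election, the candidate with the least first-choice support is dropped, the affected ballots pass to their next choices, and this continues until one candidate is left. A recurring question about the rule is how strongly it pulls outcomes toward the political center. Simulations have addressed this question for decades [4, 11], most recently with electorates built from survey data [10].

Tomlinson, Ugander, and Kleinberg [12] gave a mathematical answer for voters on $[0,1]$ who rank candidates by distance. They call a set of positions an *exclusion zone* if it contains the winner whenever it contains a candidate. Their main theorem says that $[1/6,5/6]$ is the smallest exclusion zone for uniform voters. They also give sufficient conditions for exclusion zones under symmetric non-uniform distributions, and they raise the asymmetric case as a question. Later work has studied exclusion zones in higher dimensions [13] and on graphs [13, 3].

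Two notions of moderation appear in [12]. An exclusion zone gives *combinatorial* moderation. An interval gives *probabilistic* moderation if it contains the winner among $k$ random candidates with probability tending to 1. The theorem of [12] shows that $[1/6,5/6]$ has both properties, but its optimality concerns only the first. The examples that prove optimality crowd all but three candidates near an endpoint, which is exponentially unlikely in a random field. Simulations in [12] show the winner's distribution for up to 100 candidates. To our knowledge, however, no earlier theorem rules out that the winner converges to the median voter as $k$ grows.

**Measuring the moderating effect exactly.** Our main result strengthens the optimality statement from specially placed candidates to random ones. With uniform voters and candidates, every open subinterval of $[1/6,5/6]$ holds the winner with probability bounded below independently of $k$ (Theorem 1). Thus $[1/6,5/6]$ is also the smallest closed interval of probabilistic moderation. In the same model we prove an upper bound: for each $i$, the $i$th candidate from the left wins with probability $O(1/k)$ (Theorem 2).

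The difficulty is that a random election cannot be steered by prescribing where its candidates stand, because the probability of following the prescription vanishes as $k$ grows. We show instead that the count is local at every scale. Locality lets us assemble an election from a bounded number of independent pieces. A Ramsey argument then produces, with probability bounded below, a nearly periodic field of survivors whose small irregularities we can choose. These irregularities decide the rest of the count.

We also complete the combinatorial picture on the line. For any continuous, strictly increasing voter distribution function, Theorem 3 gives the radius of the smallest exclusion zone in terms of voter quantiles. Its proof is a short refinement of the squeezing argument in [12].

Several of our tools have precedents. The locality proof follows a pattern from percolation theory, in which a symmetry bound on a crossing probability is combined with induction on scales [7]. Alon and Feldheim [1] used Ramsey theory to find long constant runs in local functions of independent variables, and we adapt that idea together with a convexity argument of Erdős [5]. The freedom to reorder local moves is also used for a different coalescence process by Balister, Bollobás, Lee, and Narayanan [2]. Essentially the same elimination rule appears in evolutionary optimization, where Zheng and Doerr [14] bound the gaps it leaves.

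Our probabilistic results have three limitations. They concern uniform voters and candidates only. The lower bounds pass through Ramsey theory and are far too small to serve as numerical estimates. Finally, we do not prove that the winner's distribution converges; our statements hold for each of its limit points.

## 2 Uniform voters

In this section, a continuum of voters is uniform on $[0,1]$, and each voter supports the nearest remaining candidate. There are $k$ independent uniform candidates, and $R_k$ is the position of the IRV winner. By [12, Theorem 1], the winner lies in $[1/6,5/6]$ whenever some candidate does, so
$$\Pr(R_k\notin[1/6,5/6])=3^{-k}. \tag{1}$$

**Theorem 1.** (Sharp probabilistic moderation for uniform IRV.) *With uniform voters and $k$ independent uniform candidates, every open interval $J$ that meets $(1/6,5/6)$ satisfies*
$$\inf_{k\ge1}\Pr(R_k\in J)>0 .$$
*Consequently, $\Pr(R_k\in[a,b])\to1$ if and only if $a\le1/6$ and $b\ge5/6$.*

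**Theorem 2.** (No concentration for uniform IRV.) *In the same model, there is a constant $C$ such that, for all $k$ and $i$, the $i$th candidate from the left wins with probability at most $C/k$.*

**Corollary 1.** (Limiting winner distributions.) *In the same model, every subsequential limit in distribution of $R_k$ has a density bounded by $C$ and has support exactly $[1/6,5/6]$. The probability that IRV elects the Condorcet winner tends to 0.*

*Proof.* The ordered candidate positions satisfy $\max_i|x_i-i/k|\to0$ in probability. Theorem 2 therefore gives $\limsup_k\Pr(R_k\in J)\le C|J|$ for every interval $J$, which bounds the density. The support is identified by (1) and Theorem 1.

The Condorcet winner is the candidate nearest $1/2$, whose rank is within $k^{2/3}$ of $k/2$ with probability tending to 1. By Theorem 2, these ranks win with total probability $O(k^{-1/3})$. ∎

### 2.1 Locality of the count

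It is convenient to allow any interval of voters. An *election* is an interval $[\alpha,\beta]$ with candidates $x_1<\dots<x_n$ in its interior. Set $x_0=2\alpha-x_1$ and $x_{n+1}=2\beta-x_n$. The *span* of $x_i$ is $x_{i+1}-x_{i-1}$, which is twice the length of its interval of supporters. IRV repeatedly eliminates the candidate of smallest span. The spans always sum to $2(\beta-\alpha)$.

In this section and the appendices, elections are assumed *generic*: the numbers $y-x$, $x+y-2\alpha$, and $2\beta-x-y$, over all pairs of candidates $x<y$, are distinct. This excludes ties and holds almost surely for random candidates. We use three elementary facts.

**(F1) Spans serve as a clock.** An elimination raises the spans of the neighboring candidates and changes no others. Successive eliminations therefore occur at increasing spans. We say that a candidate *dies at time $t$* if it is eliminated with span $t$, and that it is *alive* at all earlier times. The winner never dies.

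If two or more candidates are alive at time $t$, each has span greater than $t$. Also, a closed subinterval of $[\alpha,\beta]$ of length $t$ that initially contains a candidate still contains one at time $t$. Indeed, its last remaining candidate has span greater than $t$.

**(F2) Survivors separate the count.** If $x$ is alive at time $t$, then the count to the left of $x$ up to time $t$ depends only on $\alpha$, on $x$, and on the candidates left of $x$. This is because no span in that region involves anything beyond $x$. The corresponding statements hold to the right of a survivor and between two survivors.

**(F3) Local minima can be removed first.** Call a candidate a *local minimum* if its span is smaller than that of each neighbor. Deleting a local minimum $x$ does not change the winner. To see this, note that neither neighbor can die before $x$. The eliminations preceding that of $x$ therefore occur in the same order when $x$ is absent, and afterward the two counts coincide.

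A *block* is a finite set of points with distinct pairwise distances. An election *contains* a block if, after translation, its points are consecutive candidates. A point of a block is a *$t$-anchor* if it is alive at time $t$ in every election containing the block. A *random block of size $D$* has $D$ independent exponential gaps of mean 1.

**Lemma 1.** (Locality.) *There are constants $c_0,C_0>0$ such that, for all $t\ge1$ and all $D$, a random block of size $D$ has no $t$-anchor with probability at most $C_0e^{-c_0D/t}$.*

Survivors at time $t$ are typically a distance of order $t$ apart. The lemma thus says that outside influence typically reaches past only a bounded number of survivors, however many eliminations have taken place. Its proof is in Appendix A.

We represent $k$ uniform candidates by $k+1$ independent exponential gaps of mean 1, including the two gaps at the ends. Dividing by the total length recovers the election on $[0,1]$ [8].

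*Proof of Theorem 2.* We may assume that $k$ is large. By (1) and a binomial tail bound, ranks outside $(k/10,9k/10)$ win with exponentially small probability. Fix a rank $i$ inside this range. For $0\le j\le j^*=\lfloor\log_2k\rfloor$, put
$$t_j=k2^{-j},\qquad D_j=\lfloor(3/4)^jk/20\rfloor .$$
Let $B_j$ be the event that the blocks of $D_j$ gaps immediately left and right of $x_i$ both have $t_j$-anchors. Let $A_j$ be the event that $B_j$ holds and $x_i$ is alive at time $t_j$.

By (F2), $A_j$ is determined by these $2D_j$ gaps, in the same way for every $i$ in the range. Its probability is therefore the same for at least $k/2$ values of $i$. The expected number of candidates alive at time $t_j$ is at most $1+2(k+1)/t_j\le5\cdot2^j$. Hence $\Pr(A_j)\le10\cdot2^j/k$.

Suppose that $x_i$ wins and $B_{j^*}$ holds, and take the least $j$ for which $B_j$ holds. Then $A_j$ holds. If $j\ge1$, then in addition one of the two blocks formed by the next $D_{j-1}-D_j$ gaps on either side has no $t_{j-1}$-anchor. This last event is independent of $A_j$. Since $(D_{j-1}-D_j)/t_{j-1}\ge(3/2)^{j-1}/80-1$, Lemma 1 gives constants $c',C'>0$ with
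$$\Pr(x_i\text{ wins})\le\Pr(B_{j^*}\text{ fails})+\frac{C'}{k}\sum_{j\ge0}2^je^{-c'(3/2)^j}.$$
The series converges. The first term is $O(1/k)$ by Lemma 1, because $D_{j^*}/t_{j^*}$ grows as a positive power of $k$. ∎

### 2.2 Steering the count

The second ingredient of Theorem 1 is deterministic. It says that a field whose gaps repeat with period three can be perturbed to elect a winner near any chosen point of $(1/6,5/6)$, or near its mirror image. Write $1-J=\{1-x:x\in J\}$.

**Lemma 2.** (Steering.) *Let $J$ be an open interval meeting $(1/6,5/6)$. There is $\delta>0$ such that, for every sufficiently large $N$, there are integers $\delta N<a<b<(1-\delta)N$ and an open convex cone $U\subset(0,\infty)^{3(b-a)}$ with the following properties.*

1. *The closure of $U$ contains $(v_1,v_2,v_3,\dots,v_1,v_2,v_3)$ whenever $0\le v_1,v_2\le v_3$.*
2. *Suppose an election on $[0,1]$ has consecutive candidates $z_{3a}<z_{3a+1}<\dots<z_{3b}$ whose gap vector lies in $U$, and $|z_j-j/(3N)|\le\delta$ for all $j$. Then its winner lies in $J\cup(1-J)$.*

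The construction is in Appendix B. The conclusion allows arbitrary candidates outside $[z_{3a},z_{3b}]$, so we will need no control near the ends of the interval. Convexity means that adding a vector of $U$ to any of the periodic vectors gives a vector of $U$, so we will not need to know which periodic pattern occurs.

To prove Theorem 1, we arrange a fixed number of random blocks around a circle and run the count until three candidates remain. We then repeat this circular election many times along the line, using fresh randomness for each repetition. With probability bounded below, all repetitions follow the same order of elimination. Gallai's theorem lets us vary the block lengths without changing that order, and we use this freedom to put the resulting gap vector in $U$. Appendix A gives the full proof.

## 3 Non-uniform voters

We now return to fixed candidates, at distinct points of $[0,1]$, and allow a general voter distribution. Following [13], an exclusion zone is nonempty, and its guarantee must hold however ties are broken.

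The criterion in [12, Theorem 4] requires the last moderate candidate to hold more than a third of the vote. Less is needed, since that candidate only has to outpoll the weaker flank. This observation leads to an exact answer.

**Theorem 3.** (Exact combinatorial moderation for IRV.) *Let the voter distribution function $F$ be continuous and strictly increasing on $[0,1]$, with $F(0)=0$, $F(1)=1$, and median $\mu$. Define*
$$\rho=\max_{1/4\le p\le1/3}\ \max\bigl\{F^{-1}(2p)-F^{-1}(p),\ F^{-1}(1-p)-F^{-1}(1-2p)\bigr\}$$
*and $r^*=\min\{\rho,\mu,1-\mu\}$. Then $Z_r=[\mu-r,\mu+r]\cap[0,1]$ is an exclusion zone if and only if $r\ge r^*$. Every exclusion zone equals such a $Z_r$, except possibly at its endpoints.*

*Proof.* Call an interval $[u,v]\subset[0,1]$ *light* if it contains $\mu$ and
$$F(v)-F(u)\le\min\{F(u),1-F(v)\}. \tag{2}$$
We first show that $\rho$ is the greatest length of a light interval. The quantile intervals in the definition of $\rho$ are light. Conversely, let $[u,v]$ be light, and assume by reflection that $p=F(u)\le1-F(v)$. Then $1/2\le F(v)\le2p$, so $p\ge1/4$. If $p\le1/3$, the interval lies in $[F^{-1}(p),F^{-1}(2p)]$. Otherwise it lies in $[F^{-1}(1/3),F^{-1}(2/3)]$.

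Suppose $Z_r$ is not an exclusion zone. In some election, the last candidate $x$ in $Z_r$ is eliminated. At that moment $x$ has neighbors on both sides, since otherwise it would hold a strict majority. These neighbors satisfy $y<\mu-r$ and $y'>\mu+r$, so $r<\min\{\mu,1-\mu\}$. The supporters of $x$ form the interval $[(y+x)/2,(x+y')/2]$. It contains $\mu$, has length greater than $r$, and satisfies (2) because $x$ has the fewest votes. Hence $r<r^*$.

Now let $r<r^*$. Inside a longest light interval, choose $[u,u+r]$ containing $\mu$. This interval satisfies (2) strictly. Place candidates at $\mu-r-\epsilon$, at $x=2u+r-\mu\in Z_r$, and at $\mu+r+\epsilon$. The supporters of $x$ form $[u-\epsilon/2,u+r+\epsilon/2]$, so $x$ is eliminated first when $\epsilon$ is small. If $r>0$, this remains true after moving $x$ slightly into the interior of $Z_r$. Thus neither $Z_r$ nor its interior is an exclusion zone.

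Finally, we use the pairwise argument of [13, Proposition 5]. If a zone contains $x$ and $|y-\mu|\le|x-\mu|$, then $y$ can win a two-candidate contest against $x$, so the zone contains $y$. Every zone is therefore an open or closed ball about $\mu$ in $[0,1]$. ∎

For uniform voters, $r^*=1/3$, and we recover $[1/6,5/6]$. The theorem also improves on [12] for symmetric distributions. For the triangular density peaked at $1/2$, it gives $r^*=1-2/\sqrt6$ and the zone $[0.316,0.684]$, to three decimals. The zone given by [12, Theorem 5] is $[0.289,0.711]$.

## 4 Discussion

For uniform voters and candidates, the two notions of moderation single out the same interval. A large random field makes winners outside $[1/6,5/6]$ exponentially rare, while every open interval inside it keeps a chance of winning that is bounded away from zero.

Three questions remain. The first is whether $R_k$ converges in distribution. Our bounds would be compatible with oscillation as a function of $\log k$. The second is quantitative: how quickly does the limiting mass decay near $1/6$ and $5/6$? The third is when the zone of Theorem 3 is also sharp for random candidates and non-uniform voters. Our locality proof uses translation and reflection symmetry, so this case needs a further idea.

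## A Additional proofs

We first show that the count keeps adjacent gaps comparable. We will also need this on a circle, where a candidate's span is the sum of its two adjacent gaps and ties may be broken arbitrarily.

**Lemma 3.** *Suppose $p,q,r$ are consecutive candidates at some stage of a count on an interval or a circle. If all initial gaps between $q$ and $r$ are at most $\gamma$, then $r-q\le3(q-p)+\gamma$. The mirror statement also holds.*

*Proof.* Put $g=q-p$. If there was never a candidate between $q$ and $r$, we are done. Otherwise, let $u$ be the last such candidate eliminated. Its span was then $r-q$, and the span of $q$ was at most $u-p$. Thus $r-u\le g$.

If there was never a candidate between $q$ and $u$, then $r-q\le\gamma+g$. Otherwise, let $v$ be the last such candidate eliminated. Comparing its span with those of $q$ and $u$ gives $u-q\le v-p$ and $u-q\le r-v$. Adding these yields
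$$2(u-q)\le r-p\le(u-q)+2g .$$
Hence $u-q\le2g$ and $r-q\le3g$. ∎

### A.1 Proof of Lemma 1

Call a block a *left $t$-shield* if any two elections that contain it, and coincide to its left, have a common candidate in the block that is alive in both at time $t$. Coinciding to the left includes having the same left endpoint. By (F2), the two counts then agree at and to the left of this candidate through time $t$. Define *right $t$-shields* by reflection. The failure to be a shield, like the failure to have an anchor, is a countable union of semialgebraic conditions on the gaps, so these events are measurable.

We use the following observation twice.

> $(*)$ Suppose $W$ consists of a right $t$-shield, then a middle block, then a left $t$-shield. Then the candidates of the middle block alive at time $t$ are the same in all elections containing $W$.

To see this, change the two sides of the election one at a time. The intermediate elections can be kept generic by giving them no candidates to the right of $W$ and a suitably chosen common right endpoint.

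The next lemma is the deterministic core of the proof. For influence to travel quickly to the right, there must be a long run of increasing spans. Such a run blocks influence traveling to the left for a long time.

**Lemma 4.** *Let $K=10^6$, and let $W$ be as in $(*)$. Suppose its middle block has length at least $Kt$ and has no gap longer than $t/2$. Then $W$ is a left $16t$-shield or a right $16t$-shield.*

*Proof.* Put $T=16t$, and suppose that $W$ is neither. We obtain two pairs of elections containing $W$. One pair coincides to the left of $W$, the other coincides to its right, and neither pair has a common survivor in $W$ at time $T$.

Let $[a,b]$ be the interval occupied by the middle block. By $(*)$, all four elections agree there at time $t$. By (F1), every closed subinterval of length $t$ then contains a survivor. If $p<q$ are consecutive survivors in $[a,b-2t]$ and $r$ is the next one, then $r\le b$, and Lemma 3 gives $t<r-p\le4(q-p)+t/2$. Therefore
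$$\text{from time }t\text{ on, survivors in }[a,b-2t]\text{ are more than }t/8\text{ apart.} \tag{3}$$

*Step 1: the common survivors.* For $t\le s\le T$, let $S(s)$ be the set of candidates in $[a+2T,b-2T]$ that are alive at time $s$ in all four elections. Then $S(t)$ has diameter at least $(K-66)t$, while $S(T)$ is empty.

The members of $S(s)$ are consecutive survivors in each election. This is true at time $t$. While it is true, a member other than the first or last has the same span in all four elections. If such a member dies in one election, it dies in all four, and nothing else dies at that time. Every other change in $S$ removes its first member, its last member, or both. Both kinds of change preserve consecutiveness.

When $\min S$ changes, it moves to the right neighbor of a dying candidate, and so moves by at most $T$. The same bound holds for $\max S$. Just before $S$ becomes empty, its diameter is at most $T$. Hence one of $\min S$ and $\max S$ takes more than $24000$ values. By reflection, assume it is $\min S$.

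These successive minima leave $S$ at strictly increasing times in $(t,16t]$. Since $24000=120\cdot200$, there are successive minima $z_0<\dots<z_{200}$ whose departure times $s_0<\dots<s_{200}$ satisfy $s_{200}-s_0<t/8$.

*Step 2: a run of increasing spans.* Fix $1\le j\le200$ and an election in which $z_j$ dies at time $s_j$. Its span never exceeds $T$, so it always has a neighbor on each side within distance $T$. Suppose one of its neighbors died during $[s_0,s_j)$. The span of $z_j$ was at least $s_0$ beforehand, and by (3) it grew by more than $t/8$. It would then exceed $s_j$, which is impossible.

So the neighbors of $z_j$ do not change during $[s_0,s_j)$. Its left neighbor just before time $s_{j-1}$ is $z_{j-1}$. It follows that $z_0,\dots,z_{200}$ are consecutive members of $S$ just before time $s_0$, and that $z_{j+1}-z_{j-1}=s_j$ for $1\le j\le199$.

Call $y_0<\dots<y_m$ a *ramp* in an election if:

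- they are consecutive at some stage of the count;
- the numbers $\sigma_i=y_{i+1}-y_{i-1}$ strictly increase; and
- $\sigma_{m-1}-\sigma_1$ is smaller than every gap $y_{i+1}-y_i$.

We have found a ramp with $m=200$ and $\sigma_1>t$ that is common to all four elections.

*Step 3: ramps persist.* Consider a ramp with $m\ge21$. For $1\le i\le m-1$, the candidate $y_i$ cannot die before time $\sigma_i$. Call it *early* if it dies by time $\sigma_{m-1}$.

Two adjacent candidates $y_i,y_{i+1}$ cannot both be early, since the second to die would have span at least $y_{i+2}-y_{i-1}>\sigma_{m-1}$. On the other hand, suppose $2\le i\le m-2$ and $y_{i-1}$ is not early. Then $y_{i-1}$ and $y_{i+1}$ are both alive at time $\sigma_i$, so $y_i$ dies at that time. Thus $y_1,\dots,y_{m-2}$ are alternately early and not early. Which alternation occurs is decided by whether $y_2$ dies at time $\sigma_2$.

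The candidates among $y_1,\dots,y_{m-2}$ that are not early are consecutive at time $\sigma_{m-1}$. They have at least $(m-5)/2$ gaps, which are alternate terms of the sequence $(\sigma_i)$. Their spans $\sigma_i+\sigma_{i+2}$ strictly increase and vary by at most $2(\sigma_{m-1}-\sigma_1)<\sigma_1$. So they form a new ramp, whose first span is at least $2\sigma_1$.

Now take the pair of elections that coincide to the left of $W$. In a common ramp, $y_3$ is alive in both at time $\sigma_2$. By (F2), the two elections agree on whether $y_2$ dies at that time, so the new ramp is again common to both.

Applying this four times gives common ramps with at least $98$, $47$, $21$, and $8$ gaps. The last has first span greater than $16t$. Its point $y_1$ is therefore alive in both elections at time $T$, a contradiction. ∎

*Proof of Lemma 1.* Let $f(t,D)$ be the probability that a random block of size $D$ is not a left $t$-shield. By reflection, right shields give the same function. A block containing a shield is a shield, so
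$$f(t,D+D')\le f(t,D)f(t,D').$$
Also, $f$ is nondecreasing in $t$.

Choose $t_0\ge1$ so that, for $t\ge t_0$, a random block of size $\lceil2Kt\rceil$ has length at least $Kt$ and no gap longer than $t/2$ with probability at least $0.95$. A gap longer than $t_0$ is itself a $t_0$-shield. Hence $f(t_0,D_0)\le2/3$ for some $D_0$.

Suppose that $t\ge t_0$ and $f(t,D)\le2/3$. Join independent blocks of sizes $5D$, $\lceil2Kt\rceil$, and $5D$. The hypotheses of Lemma 4 hold with probability at least
$$1-2(2/3)^5-0.05>2/3 .$$
The joined block is equally likely to be a left or a right $16t$-shield, so each event has probability at least $1/3$. That is,
$$f\bigl(16t,\ 10D+\lceil2Kt\rceil\bigr)\le2/3 .$$

Set $t_j=16^jt_0$ and $D_{j+1}=10D_j+\lceil2Kt_j\rceil$. Then $f(t_j,D_j)\le2/3$ for all $j$, and $D_j=O(t_j)$ because $10<16$. Monotonicity and submultiplicativity now give a constant $C'$ with
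$$f(t,D)\le(2/3)^{\lfloor D/(C't)\rfloor}\qquad(t\ge1).$$

Finally, take three consecutive blocks of size $\lfloor D/3\rfloor$ within the given block. Suppose the first is a right $t$-shield, the last is a left $t$-shield, and the middle one has length at least $t$. Then $(*)$ and (F1) give a $t$-anchor. By a Chernoff bound for the length, these conditions fail with probability at most
$$2f(t,\lfloor D/3\rfloor)+e^t2^{-\lfloor D/3\rfloor}.$$
This proves the lemma for $D\ge12t$. For smaller $D$ it holds after increasing $C_0$. ∎

### A.2 Proof of Theorem 1

We use two standard results.

**Gallai's theorem** (see [6, Chapter 2]). *For all positive integers $M,Q,r$ there is $H$ such that every $r$-coloring of $\{1,\dots,H\}^M$ is constant on a subset of the form $\ell^0+d\{0,\dots,Q\}^M$, where $d$ is a positive integer.*

**The box inequality** (compare [5]). *Let $X_i^n$, for $1\le i\le M$ and $1\le n\le N$, be independent and identically distributed. If $(X_1^1,\dots,X_M^1)\in E$ with probability $p$, then*
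$$\Pr\bigl((X_1^{n_1},\dots,X_M^{n_M})\in E\text{ for all }n_1,\dots,n_M\bigr)\ge p^{N^M}. \tag{4}$$
To prove (4), replace one coordinate at a time by its $N$ copies. Conditioning on the other coordinates and applying Jensen's inequality shows that the new probability is at least the $N$th power of the previous one.

For each fixed $k$, all candidates fall in $J$ with positive probability. Also, $R_k$ and $1-R_k$ have the same distribution. It therefore suffices to prove
$$\liminf_{k\to\infty}\Pr\bigl(R_k\in J\cup(1-J)\bigr)>0 . \tag{5}$$
The last assertion of the theorem then follows from (1).

*Step 1: constants.* By Lemma 1, there is an integer $C_1$ such that a random block of any large size $D$ has a $(D/C_1)$-anchor with probability at least $1/2$. Set $M=200$ and $n_0=M(8C_1+1)$.

Take $\delta$ from Lemma 2. Fix $N$ large in terms of $J$, $\delta$, and $n_0$, with $\delta N>n_0+1$, and let $a,b,U$ be as in that lemma. Since $U$ is a nonempty open cone, there is a positive integer vector $u$ with
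$$u+[-2,2]^{3(b-a)}\subset U. \tag{6}$$
Let $Q$ be its largest entry. Step 2 defines *types*, whose number is bounded in terms of $n_0$ alone. Take $H$ from Gallai's theorem for $M$, $Q$, and this number of colors. None of these choices depends on $k$. For large $k$, put
$$D=\Bigl\lfloor\frac{k-1}{M(N+1)}\Bigr\rfloor,\qquad \Delta=\Bigl\lfloor\frac{D}{HN}\Bigr\rfloor,\qquad t=\frac{D}{C_1}.$$

A *piece* $X$ is a sequence of $D+H\Delta$ independent exponential gaps of mean 1. Its first $D$ gaps form its *head*. For $1\le\ell\le H$, let $X[\ell]$ consist of its first $D+\ell\Delta$ gaps.

Call a piece *regular* if its head has a $t$-anchor and, for every $j$, the sum of its first $j$ gaps is within $\Delta/2$ of $j$. Both $D$ and $\Delta$ grow linearly in $k$. By Kolmogorov's maximal inequality [9], a piece is therefore regular with probability at least $1/3$ for large $k$. The *anchor* of a regular piece is the leftmost $t$-anchor of its head.

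*Step 2: a count on a circle.* Given regular pieces $X=(X_1,\dots,X_M)$ and $\ell\in\{1,\dots,H\}^M$, lay $X_1[\ell_1],\dots,X_M[\ell_M]$ around a circle. Its circumference is at least $MD$. Let *arc $i$* run from the anchor of $X_i$, inclusive, to the next anchor, exclusive. This arc has length at most $4D$ and depends only on $X_i$, $\ell_i$, and the head of the next piece.

Hold the anchors fixed, and run the count between each pair of them up to time $t$. The remaining interior candidates of an arc have spans greater than $t$ that sum to at most $8D$. So at most $n_0$ candidates remain on the circle. Label each by its arc and its rank within that arc.

Starting from these candidates, run IRV on the whole circle, with the anchors no longer protected, until three remain. The *type* of $(X,\ell)$ records the set of labels and the order in which they are eliminated.

Lemma 3 applies to this last count with $\gamma=4D$. Consider four consecutive candidates at any stage, and let $c$ be the length of the rest of the circle, from the fourth onward to the first. The three gaps between them are at most $3c+\gamma$, $9c+4\gamma$, and $3c+\gamma$. Thus $200D\le16c+24D$, and $c\ge11D$. Similarly, each of the three final gaps $g$ satisfies $200D\le7g+8D$. An open interval longer than $8D$ contains an entire arc. We conclude:

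- **(i)** Any four consecutive candidates lie within $M-1$ consecutive arcs.
- **(ii)** Each final gap contains an entire arc in its interior. In particular, each lies within $M-1$ consecutive arcs.

The arcs in these statements are determined by the type.

*Step 3: one type for many lengths.* For each regular tuple $X$, color $\ell$ by the type of $(X,\ell)$. Gallai's theorem gives a cube $\ell^0+d\{0,\dots,Q\}^M$ on which the type has a constant value $\kappa$. Take the first such cube in a fixed ordering. Let $v_1,v_2,v_3$ be the final gaps of $(X,\ell^0)$, each rounded down to a multiple of $\Delta$.

The number of possible values of $(\kappa,\ell^0,d,v/\Delta)$ is bounded independently of $k$. Hence there is a set $E$ of regular tuples that share one value and have total probability at least some $p>0$ independent of $k$. Fix that value. Number the final gaps cyclically so that $v_3$ is largest. By (ii), we can choose an arc inside each final gap, which we call its *control arc*.

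*Step 4: unrolling the circle.* Take independent pieces $X_i^n$, for $1\le i\le M$ and $1\le n\le N$. We will lay their truncations $X_i^n[\ell_i^n]$ along the line, in order of $n$ and then $i$. When the pieces are regular, their anchors divide the line into arcs indexed by $(n,i)$. The arcs with a given $n$ form *lap $n$*. Laps $1,\dots,N-1$ are complete.

The truncations are chosen from the fixed data of Step 3, as follows. Repeat the three final labels of $\kappa$ in every lap. Number these repetitions consecutively as $z_j$, so that $z_{3n}$ is the label in lap $n$ at which the first final gap begins. The $3(b-a)$ gaps from $z_{3a}$ to $z_{3b}$ correspond to the coordinates of $u$. If $(n,i)$ is the control arc of the gap with coordinate $u_j$, set $\ell_i^n=\ell_i^0+du_j$. Otherwise set $\ell_i^n=\ell_i^0$.

The truncated pieces have at most $MN(D+H\Delta)\le k-1$ gaps in total. Add one independent exponential gap at the start, and enough at the end to make $k+1$. The truncations are deterministic, so this is exactly the random election with $k$ candidates.

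Let $G$ be the event in (4). It has probability at least $p^{N^M}$. Assume from now on that $G$ holds.

All pieces are regular, so their anchors are alive at time $t$. Run IRV to that time. Any $M-1$ consecutive arcs involve $M$ consecutive pieces, one for each index $i$. These pieces form a tuple in $E$, and their truncations lie in the fixed cube. By (F2), we obtain:

- **(iii)** Any $M-1$ consecutive arcs on the line, with their survivors at time $t$, are an isometric copy of the corresponding arcs on a circle of type $\kappa$.

We now follow the elimination order of $\kappa$ on the line. We claim that after $j$ steps, using only deletions of local minima, we can leave exactly the labels that survive $j$ steps of $\kappa$ in each of the laps $j+1,\dots,N-1-j$.

This holds for $j=0$. For the next step, consider a copy of the next label to be eliminated, in one of the laps $j+2,\dots,N-2-j$. Its two nearest candidates on each side lie in laps covered by the induction hypothesis. Comparing its span with that of one neighbor involves four consecutive candidates. By (i) and (iii), the same comparison occurs at the same step on some circle of type $\kappa$. The copy's span is therefore at most its neighbor's, and genericity makes the inequality strict. This applies to both neighbors, so the copy is a local minimum. Different copies are not adjacent, so we can delete them one after another. This proves the claim.

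There are fewer than $n_0$ steps. Since $\delta N>n_0+1$, the candidates $z_{3a},\dots,z_{3b}$ are consecutive at the end. By (F3), the winner has not changed.

*Step 5: the resulting gaps.* Consider the gap with coordinate $u_j$, and suppose it is a copy of final gap $h\in\{1,2,3\}$. It meets no control arc other than its own. By (ii) and (iii), its length equals that of final gap $h$ for some $(X,\ell)$, where $X\in E$ and $\ell$ is obtained from $\ell^0$ by adding $du_j$ at that control arc.

At $\ell^0$, this gap has length in $[v_h,v_h+\Delta)$. Passing to $\ell$ preserves the type, and it changes only the control arc. By regularity, it lengthens that arc by $du_j\Delta$, up to an error of at most $\Delta$. The gap vector of $z_{3a},\dots,z_{3b}$ is therefore
$$(v_1,v_2,v_3,\dots,v_1,v_2,v_3)+d\Delta\,(u+e/d),\qquad\|e\|_\infty\le2 .$$
The first term lies in the closure of $U$, and the second lies in $U$ by (6). Since $U$ is an open convex cone, their sum lies in $U$.

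It remains to locate these candidates. The $M$ pieces with a given $n$ contribute between $MD$ and $MD(1+1/N)$ gaps, and $k=MD(N+1)+O(MN)$. Thus, for large $k$, the original rank of $z_j$ divided by $k$ is $j/(3N)+O(1/N)$, with an absolute implied constant. Our choice of a large $N$ makes this error less than $\delta/2$. After rescaling to $[0,1]$, we also have $\max_i|x_i-i/k|\le\delta/2$ with probability $1-o(1)$.

Lemma 2 now shows that the winner lies in $J\cup(1-J)$ with probability at least $p^{N^M}-o(1)$. This proves (5). ∎

## B Construction of the steering cone

We build the elections of Lemma 2 backward, inserting candidates that are local minima when inserted. By (F3), they can be deleted again in reverse order without affecting the winner.

### B.1 The final rounds

**Lemma 5.** *Let $J$ be an open interval meeting $(1/6,5/6)$. There are points $0<y_0<\dots<y_n<1$ and $\delta_0>0$ such that:*

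1. *adjacent gaps between these points differ by a factor less than 2;*
2. *$y_1-y_0<y_0$ and $y_n-y_{n-1}<1-y_n$;*
3. *if an election on $[0,1]$ has $n+1$ consecutive candidates within $\delta_0$ of $y_0,\dots,y_n$, respectively, then its winner lies in $J\cup(1-J)$.*

*Proof.* Choose an irrational $w\in(1/6,1/2)$ in $J\cup(1-J)$. If $w<3/8$, start with the candidates $\{w,1-w\}$. Otherwise start with $\{1/8,w,7/8\}$, where $1/8$ is eliminated and $w$ then wins. In both cases, the winner remains in $J\cup(1-J)$ under small perturbations.

Write the leftmost position as $6h$. Regard twice the distance from an extreme candidate to its endpoint as an *outer gap*, so that each span is the sum of two adjacent gaps. The outer gaps equal $12h$. The inner gaps are distinct, lie in $(4h,24h)$, and differ from $8h$. The longest inner gap is less than twice every gap.

If both gaps adjacent to a gap $g$ exceed $g/2$, then any point inserted close enough to the midpoint of $g$ is a local minimum. While the longest inner gap exceeds $8h$, split it in this way. By choosing the point near the midpoint and avoiding finitely many positions, we preserve all the properties just listed. The process ends with distinct inner gaps in $(4h,8h)$.

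Fix a sufficiently small $\epsilon>0$. Insert $(2-\epsilon)h$ and its mirror image. Each has span $(8-\epsilon)h$, while its neighbor has span greater than $8h$.

Next, bisect each gap of $[6h,1-6h]$ once, in decreasing order of length. Every midpoint is a local minimum, because each adjacent gap either exceeds $4h$ or is half of a longer gap. The gaps of $[6h,1-6h]$ now lie in $(2h,4h)$. For small $\epsilon$, they lie in $((2+9\epsilon)h,(4-16\epsilon)h)$.

Finally, make the following insertions in order, each together with its mirror image. All entries are in units of $h$.

| Inserted point | Its span | Spans of its neighbors |
|---|---|---|
| $4+8\epsilon$ | $4+\epsilon$ | $6+7\epsilon$, and more than $4+\epsilon$ |
| $1$ | $3-\epsilon$ | $3+8\epsilon$ |
| $3+10\epsilon$ | $2+9\epsilon$ | $2+10\epsilon$ and $3-10\epsilon$ |

Let $y_0,\dots,y_n$ be the resulting points. Then $y_0=h$, and the first four gaps are $h$ times
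$$1-\epsilon,\qquad1+11\epsilon,\qquad1-2\epsilon,\qquad2-8\epsilon .$$
The right end is the mirror image. Properties 1 and 2 follow.

For property 3, allow arbitrary further candidates outside $[y_0,y_n]$. First delete $(3+10\epsilon)h$ and its mirror image; their comparisons do not involve the further candidates.

Now every candidate at or left of $h$ has span at most $(3-\epsilon)h$, while the candidate at $(2-\epsilon)h$ has span at least $(3+8\epsilon)h$. These bounds persist as candidates in the former group are deleted. The member of that group with smallest span is thus always a local minimum, and we can delete the entire group. Do the same on the right, and then undo the remaining insertions.

This argument uses finitely many strict inequalities involving only the $y_i$. It therefore remains valid when each $y_i$ moves by at most some $\delta_0>0$. ∎

### B.2 Proof of Lemma 2

Given four consecutive gaps $l,g,g',r$ between candidates, call the merge of $g$ and $g'$ *legal* if
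$$g'<l\quad\text{and}\quad g<r. \tag{7}$$
This says exactly that the candidate between $g$ and $g'$ is a local minimum.

Say that a gap vector $x$ *lifts* to a gap vector $x'$ if there is a fixed list of merges with the following property. For each $\eta>0$, every vector sufficiently close to $x$ is obtained from some vector within $\eta$ of $x'$ by performing these merges, all legally, and discarding a fixed number of gaps at each end. Lifting is transitive. We will lift an integer version of Lemma 5 to a vector of period three.

*Step 1: integer gaps.* Take the points $\lfloor Ny_i\rfloor$. For large $N$, their adjacent gaps differ by a factor less than 2. At each end, repeatedly append a gap $\lfloor g/2\rfloor+1$ next to the current outermost gap $g$, stopping when that gap equals 2.

The total length appended at an end is at most the original outermost gap plus $O(\log N)$. By property 2 of Lemma 5, the extended points run from an integer $a+2$ to an integer $b-2$, where $\delta N<a<b<(1-\delta)N$ for some fixed $\delta\in(0,\delta_0/2)$.

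Their gaps $g_1,\dots,g_m$ are integers of size at least 2, with
$$g_1=g_m=2,\qquad g_{i+1}<2g_i,\qquad g_i\le2g_{i+1}. \tag{8}$$

*Step 2: lifting to gaps of sizes 2 and 3.* Suppose the largest entry is $g\ge4$. Choose its leftmost occurrence if $g$ is odd, and its rightmost occurrence if $g$ is even. Replace it by $\lfloor g/2\rfloor,\lceil g/2\rceil$.

Let $l$ and $r$ be its neighbors. The choice of occurrence ensures that $l\le2\lfloor g/2\rfloor$ and $r<2\lceil g/2\rceil$. The other inequalities in (8) are immediate, so (8) is preserved.

By (7), merging $(x,g-x)$ is legal exactly when $g-l<x<r$. From (8) we have $l>g/2$ and $r\ge g/2$. The interval $[g-l,r]$ therefore has positive length and contains $\lfloor g/2\rfloor$. After any sufficiently small perturbation of $l,g,r$, its interior still has a point close to $\lfloor g/2\rfloor$. So the replacement is a lift. Repeating it gives a vector of 2s and 3s that begins and ends with 2.

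*Step 3: lifting to gaps of size 1.* Fix a small $\theta>0$. Let $G_1,\dots,G_m$ approximate the vector of 2s and 3s with errors much smaller than $\theta$. Replace $G_i$ by a group of two or three gaps, according to its nominal size:
$$(1+i\theta,\ \ast)\qquad\text{or}\qquad\bigl(1+i\theta,\ 1+(i+\tfrac12)\theta,\ \ast\bigr).$$
In each case, $\ast$ makes the sum equal to $G_i$. Add a gap $1$ on the far left and a gap $1+(m+1)\theta$ on the far right. All gaps are now close to 1.

Working from left to right, merge the last two gaps of each group. In (7), we have $g'<1\le l$ and $g<1+(i+1)\theta=r$, so these merges are legal.

Then, working from right to left, merge the two remaining gaps of each group of nominal size 3. Here $g$ is close to 1 and $r$ is close to 2 or 3. Up to errors much smaller than $\theta$, we have $g'=2-i\theta$, while $l$ is $2$ or $2-(i-1)\theta$. These merges are also legal, and they recover $G_1,\dots,G_m$. We have lifted to a vector of $b-a-2$ ones.

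*Step 4: lifting to period three.* Let $0<v_1,v_2<v_3$ with $v_1+v_2+v_3=1$. Choose a new small $\theta>0$, and now let $m=b-a-2$. Let $G_1,\dots,G_m$ approximate the vector of ones with errors much smaller than $\theta$, and put $G_0=G_{m+1}=1$. For $0\le i\le m+1$, form the group
$$(v_1,\ v_2+i\theta,\ G_i-v_1-v_2-i\theta).$$

Merge the first two gaps in each of the groups $1,\dots,m+1$. This is legal because both neighboring gaps are close to $v_3$.

Then, from left to right, merge the two remaining gaps in each of the groups $1,\dots,m$. Here $r=g+\theta$ and $g'<v_3\le l$, so these merges are legal as well. We have lifted to $b-a$ repetitions of $(v_1,v_2,v_3)$, using a list of merges that does not depend on $v$.

*Step 5: the cone.* Combine the lists of merges from Steps 4, 3, and 2, in that order. Let $U$ be the set of positive vectors for which all these merges are legal. The conditions (7) are strict homogeneous linear inequalities, so $U$ is an open convex cone.

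The lifts show that the closure of $U$ contains every periodic vector from Step 4. Scaling and taking limits gives property 1 of Lemma 2.

For property 2, perform the merges in the given election. By (F3), they preserve the winner. They leave the candidates $z_{3\lfloor Ny_i\rfloor}$, for $0\le i\le n$, consecutive. For large $N$, each is within $\delta+1/N<\delta_0$ of $y_i$. Lemma 5 therefore places the winner in $J\cup(1-J)$. ∎
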